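# WHAT DOES TWONN MEASURE ON NON-GAUSSIAN DATA? A UNIVERSAL SAMPLE-RESOLUTION LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The high-dimensional limit of the TwoNN intrinsic-dimension estimator is known for Gaussian and spherical samples, but the estimator is used on nonlinear representations. We determine its behavior on Lipschitz images of a Gaussian vector or of a positively curved manifold. Under one spectral condition, and throughout the subexponential sample range, pooled TwoNN is asymptotic to $\sqrt{8r_2\log n_{\rm eff}}$. Here $r_2$ is the participation ratio and $n_{\rm eff}$ minimizes an explicit function of the sorted sample norms; several near-minimizers give a bracket. The manifold dimension does not enter. With no spectral condition, we prove a finite-sample bound that compares TwoNN with a null built from the norms and two traces. Its error is optimal up to logarithms, and a weaker bound needs only a Poincaré inequality. The known shallow Gaussian and spherical laws are the cases $n_{\rm eff}=n^{2/3+o(1)}$ and $n_{\rm eff}=n$. In this regime, every first-order departure from the covariance-matched Gaussian prediction is radial.

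## 1 INTRODUCTION

TwoNN converts ratios of neighbor distances into a dimension estimate (Facco et al., 2017; Denti et al., 2022). Its layerwise values are often read as dimensions of a representation manifold (Ansuini et al., 2019). They also follow spectral summaries closely (Schulte & Rügamer, 2026) and respond strongly to the norms of the points (Quemy, 2026).

Anonymous (2026), the starting point of this paper, finds the limit of pooled TwoNN on Gaussians and spheres as sample size and dimension grow together. That work also reports neural values below every fitted Gaussian null it tests, and asks for radial and angular causes to be distinguished. A value below the null could be the signature of a curved low-dimensional manifold. We therefore ask: *which properties of a nonlinear, non-Gaussian distribution does TwoNN respond to?*

Let $X=f(Z)$, where $Z$ is standard Gaussian and $f$ is any Lipschitz map. For example, $f$ may be a trained generator followed by several layers of a trained classifier. Write $\Sigma$ for the covariance, $r_2=(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2$, and $N_{(1)}\le\dots\le N_{(n)}$ for the centered squared norms of the sample. Our main theorem makes the following law precise:

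$$\widehat d_{\rm 2NN}\approx\sqrt{8r_2\log n_{\rm eff}},\qquad n_{\rm eff}=\operatorname*{arg\,min}_{1\le\ell\le n}\Big\{N_{(\ell)}-2\sqrt{2\operatorname{tr}(\Sigma^2)\log\ell}\Big\}.\tag{1}$$

The effective sample size $n_{\rm eff}$ counts the points short enough to compete for being a nearest neighbor. We assume no independent coordinates, random weights, or symmetry.

No tail formula is available for such data, so saddlepoint methods do not apply. We fix the candidates and integrate by parts in the anchor. This shows that the gap between successive neighbors has a rate set by one quantity, the inner product of the anchor with its nearest neighbor. That inner product is needed only to first order, and we locate it with a new Gaussian comparison inequality.

**Contributions.**

1. We prove (1) for TwoNN and all fixed neighbor orders, in a sample range that cannot be extended (Theorem 3.1).
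2. We prove a finite-sample law for every Lipschitz model, with no condition on its spectrum (Theorem 3.4). Its error is optimal up to logarithms (Proposition 3.6).
3. We compute the residual against the Gaussian null. After centering and normalization, TwoNN depends to first order only on $r_2$ and $n$ (Corollaries 3.2 and 3.3).

## 2 NEIGHBOR-RATIO ESTIMATORS AND LATENT MODELS

Let $X_1,\dots,X_n$ be iid copies of $X\in\mathbb R^D$. Let $R_{i,k}$ be the distance from the anchor $X_i$ to its $k$th nearest neighbor, and put

$$L_{i,k}=k\log\frac{R_{i,k+1}}{R_{i,k}},\qquad \widehat d_k=\frac{n-1}{\sum_iL_{i,k}}.$$

Pooled TwoNN is $\widehat d_{\rm 2NN}=\widehat d_1$. Up to a factor $n/(n-1)$, the pooled Levina–Bickel (2004) estimator and the GRIDE log-moment estimator are weighted harmonic means of finitely many $\widehat d_k$.

Throughout, $X=f(Z)$ is nonconstant, $f$ is $K$-Lipschitz, and $Z$ satisfies one of two conditions.

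**(M1) Curvature.** $Z$ is standard Gaussian in $\mathbb R^d$, or uniform on a closed connected $d$-manifold with Ricci curvature at least $1$.

**(M0) Spectral gap.** $Z$ has a density on a connected Riemannian $d$-manifold, and $\operatorname{Var}F(Z)\le\mathbb E|\nabla F(Z)|^2$ for all locally Lipschitz $F$.

Condition (M1) implies (M0). Define

$$T=\operatorname{tr}\Sigma,\quad \sigma^2=\operatorname{tr}\Sigma^2,\quad r_2=T^2/\sigma^2,\quad q=T/K^2,\quad N_i=|X_i-\mathbb EX|^2 .$$

The parameter $q$ plays the role of dimension. The Poincaré inequality gives $T\le K^2\,\mathbb E\operatorname{rank}Df$, so $q$ is at most the dimension of any smooth manifold carrying the data. If $Z$ is Gaussian and $f$ is bi-Lipschitz with distortion $\varrho$, then $d/\varrho^2\le q\le d$.

Some results use a spectral condition with a fixed constant $c_0>0$.

**(S) Nondegenerate spectrum.** $\sigma^2\ge c_0K^2T$.

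The Gaussian and spherical models of Anonymous (2026) satisfy (M1) and (S) with $q\asymp D$.

## 3 UNIVERSAL SHARED-SAMPLE LAWS

### 3.1 Effective-sample-size law

Among the $\ell$ shortest points, the largest inner product with an anchor is about $\sigma\sqrt{2\log\ell}$. Admitting more points improves the inner product but increases the norm. The trade-off is

$$\mathcal F(\ell)=N_{(\ell)}-2\sigma\sqrt{2\log\ell},\qquad 1\le\ell\le n .$$

Let $n_{\rm eff}$ be a minimizer. Let $n_\varepsilon^-$ and $n_\varepsilon^+$ be the smallest and largest $\ell$ with $\mathcal F(\ell)\le\min\mathcal F+\varepsilon\sigma\sqrt{\log n}$.

**Theorem 3.1 (Universal sample-resolution law).** *Consider any sequence of models satisfying (M1) and (S), with $n\to\infty$ and $\log n=o(q)$. For fixed $k\ge1$ and $\varepsilon\in(0,1)$, with probability tending to one,*

$$(1-\varepsilon)\sqrt{8r_2\log n_\varepsilon^-}\ \le\ \widehat d_k\ \le\ (1+\varepsilon)\sqrt{8r_2\log n_\varepsilon^+}.$$

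*Moreover, $\sqrt{r_2\log n}/\widehat d_k$ is bounded in probability.*

The latent and ambient dimensions are unrestricted. Since (S) gives $r_2\le q/c_0$, the theorem implies $\widehat d_k/q\to0$. Thus, in this sample range, TwoNN recovers a vanishing fraction of the manifold dimension on every such model.

The range cannot be extended. On $S^d$ with $\log n/d\to c>0$, Anonymous (2026, Theorem 3.2) proves $\widehat d_{\rm 2NN}/d\to2t_c/(1+t_c)$, where $t_c^2=1-e^{-2c}$. This is strictly below the value $\sqrt{8c}$ given by (1).

**The gap identity.** Let $W$ be the centered inner product of an anchor with its nearest neighbor. Let $G$ be half the difference of its two smallest squared distances. Lemma D.1 shows that

$$\mathbb E[W\,h(G)]\approx\sigma^2\,\mathbb E\,h'(G)\qquad\text{whenever }h(0)=0 .$$

For constant $W$, this characterizes the exponential law of rate $W/\sigma^2$. It does not require Gaussian tails. Even for skewed independent coordinates, Cramér's correction makes the tail at probability $1/n$ non-Gaussian once $\log n\gg D^{1/3}$, whereas the identity holds for all $\log n=o(D)$.

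### 3.2 Radial variance and normalized data

For $\kappa\in[0,\infty)$, say that the models have *radial variance* $\kappa$ if, for every $x>0$,

$$\frac1{\log n}\log\mathbb P\big\{N_1\le T-x\sigma\sqrt{2\log n}\big\}\to-\frac{x^2}{\kappa},\tag{2}$$

where the limit is $-\infty$ for $\kappa=0$. This is the lower-tail exponent of a normal variable with variance $\kappa\sigma^2$.

**Corollary 3.2 (Radial-variance law).** *Under the assumptions of Theorem 3.1 and (2), $\log n_{\rm eff}/\log n\to4/(4+\kappa)$ in probability, and*

$$\widehat d_k=\sqrt{\frac{32\,r_2\log n}{4+\kappa}}\;(1+o_{\mathbb P}(1)).$$

*The empirical distribution of $(\widehat d_kL_{i,k})_{i\le n}$ converges weakly in probability to $\mathrm{Exp}(1)$.*

Gaussians have $\kappa=2$ and spheres have $\kappa=0$. This recovers the constants $4/\sqrt3$ and $2\sqrt2$ of Anonymous (2026). By the last assertion, the ratios follow the Pareto law used to check TwoNN, although the fitted exponent is not the manifold dimension.

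**Corollary 3.3 (Normalized data).** *Under the assumptions of Theorem 3.1, compute $\widehat d_k$ from the unit vectors $(X_i-\mathbb EX)/|X_i-\mathbb EX|$. Then, with no condition on the norms,*

$$\widehat d_k=\sqrt{8r_2\log n}\;(1+o_{\mathbb P}(1)).$$

### 3.3 Finite-sample law for arbitrary spectra

We now drop (S). Keep the observed norms and replace the inner products by independent Gaussians. Write $\operatorname{gap}$ for the largest entry of a vector minus its second largest. For iid standard normal $g_j$, define the *radial null*

$$\Gamma_i=\mathbb E_g\operatorname{gap}\big((\sigma g_j-N_j/2)_{j\ne i}\big),\qquad d_{\rm rad}=\frac{2T(n-1)}{\sum_i\Gamma_i}.$$

It depends only on $T$, $\sigma$ and the norms. Put

$$\Lambda=\begin{cases}\min\{\log(2D),\,K\sqrt T/\sigma\}&\text{under (M1)},\\ (\log n)^{3/2}\,(K\sqrt T/\sigma+q^{1/4})&\text{under (M0)}.\end{cases}$$

**Theorem 3.4 (Radial-null law).** *There is a universal constant $C$ such that, for every model and every $n\ge4$,*

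$$\mathbb E\min\Big\{1,\ \Big|\frac1{\widehat d_{\rm 2NN}}-\frac1{d_{\rm rad}}\Big|\Big\}\le C\Big(\frac{\Lambda\log n}{q}+\frac1n\Big),$$

*where the minimum is read as $1$ if two sample points coincide. Also, $d_{\rm rad}\le(1+o(1))\sqrt{8r_2\log n}$ as $n\to\infty$, whatever the norms.*

Under (M1) and $n\ge q$, the error is $O(1/q_*)$ with $q_*=q/(\log n\,\log 2D)$. Every Lipschitz model therefore obeys a dichotomy. Either TwoNN and its radial null are both at least of order $q_*$, or they agree to first order. For a generator of bounded distortion, $q_*$ is the true dimension up to logarithms, so the norms and two traces account for any substantially smaller reading.

**Corollary 3.5 (Relative accuracy).** *Suppose $n\ge q\to\infty$. Then $\widehat d_{\rm 2NN}/d_{\rm rad}\to1$ in probability in each of these cases:*

*(i) (M1) holds and $\sigma^2/K^4\gg\log^3n\,\log^2(2D)$;*

*(ii) (M0) and (S) hold and $\log n=o(q^{1/12})$;*

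*(iii) $X$ is isotropic log-concave, $D\to\infty$, and $D\le n\le D^{O(1)}$.*

The other branch of the dichotomy also occurs.

**Proposition 3.6 (Projective space).** *Let $X=UU^*$, where $U$ is uniform on the unit sphere of $\mathbb C^{p+1}$. This model satisfies (M1) with $q=p^2/(p+1)$ and $\sigma^2/K^4\le1$. Each $L_{i,1}$ is exactly exponential with rate $2p$, the manifold dimension. For all $n$ above a universal constant, the left side in Theorem 3.4 is at least $c/q$.*

Hence the error in Theorem 3.4 under (M1), and condition (i), are optimal up to logarithms.

## 4 GAUSSIAN RESIDUALS AND COORDINATE DEPENDENCE

In the regime of Theorem 3.1, the Gaussian null is $(4/\sqrt3)\sqrt{r_2\log n}$. TwoNN can exceed it asymptotically by a factor of at most $\sqrt{3/2}$. Under (2), their ratio tends to

$$\sqrt{6/(4+\kappa)}.$$

The residual is negative exactly when $\kappa>2$, that is, when the squared norm has a heavier lower tail than under the matched Gaussian. For iid coordinates, the moderate deviation principle gives (2) with $\kappa$ equal to the kurtosis minus one. A coordinatewise ReLU of a standard Gaussian has $\kappa\approx4.41$ and limiting residual about $-15.5\%$.

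Low dimension need not produce a negative residual. Embed the uniform $d$-torus by the first $p$ sine and cosine harmonics of each angle, with $p$ fixed. It has constant norm and isotropic covariance in $\mathbb R^{2pd}$. Its TwoNN value is asymptotically that of $S^{2pd-1}$, and lies above the Gaussian null.

The assumptions are preserved by a linear map $A$ of bounded condition number. Such a map can be compensated at the next linear layer without changing a network's function. By Corollary 3.3, it multiplies normalized TwoNN by $(1+o_{\mathbb P}(1))\sqrt{r_2(A\Sigma A^\top)/r_2(\Sigma)}$, for every Lipschitz $f$ satisfying (S).

## 5 RELATED WORK

The closest result is Anonymous (2026). Its saddlepoint and cap calculations cover Gaussians and spheres, including the range $\log n\asymp D$ in which (1) fails. Hadfield (2026) proposes a moment-matched spectral proxy for TwoNN. Ong et al. (2026) prove a distribution-free limit for a related statistic at fixed dimension.

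The role of small norms in hubness is well known (Radovanović et al., 2010). A norm term plus independent Gaussian noise already appears as a fixed-$n$ limit of distances for iid coordinates (Newman et al., 1983). Heiny & Kleemann (2023) treat extreme distances for independent coordinates. Jiang et al. (2019) study the central limit theorem for one inner product of log-concave vectors. Seddik et al. (2020) model deep representations as Lipschitz images of Gaussians and prove universality of the Gram spectrum.

We use the Stein kernels of Chatterjee (2009) and Courtade et al. (2019). Nourdin & Viens (2009) derive tail information from such kernels. Soft-maximum interpolation is standard (Chatterjee, 2005; Nourdin et al., 2014; Chernozhukov et al., 2015), but those comparisons need the covariance or kernel to be entrywise close to a constant matrix, which our assumptions do not provide. We remove its random trace by a second integration by parts, and treat degenerate spectra by interpolating along $e^{-u\Sigma}$. The deletion argument in Lemma B.1 follows Rogers & Wagner (1978).

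## 6 SCOPE AND LIMITATIONS

The laws concern specific estimators and are not minimax bounds. They are informative when $q\gg\log n$. The ResNet features in Anonymous (2026) have participation ratios of about 4–14, and $q\le r_2$, so we do not claim a numerical explanation of those residuals. Well-separated classes make $K$ large, and the laws should then be applied within classes. Theorem 3.1 gives only a bracket when distant ranks nearly minimize $\mathcal F$. The predictions use the population mean and traces, and we report no experiments.

## A STEIN KERNELS AND QUADRATIC FORMS

By translation and scaling, take $\mathbb EX=0$ and $K=1$. Then $q=T$, $\|\Sigma\|_{\rm op}\le1$, and $\sigma^2\le T$. Write $t=\log n>1$. Put $\omega=\sqrt t$ under (M1) and $\omega=t$ under (M0). An unmarked matrix norm is Hilbert–Schmidt.

We use three standard facts.

**(F1)** For $p\ge2$, $\|F-\mathbb EF\|_p\le Cp\,\|\nabla F\|_p$ under (M0). Under (M1), the factor $p$ improves to $\sqrt p$ (Aida & Stroock, 1994; Bobkov et al., 2020).

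**(F2)** Under (M1), the diffusion semigroup of $Z$ satisfies $\operatorname{Cov}(F_1,F_2)=\int_0^\infty\mathbb E\langle\nabla P_sF_1,\nabla F_2\rangle\,ds$ and $|\nabla P_sF|\le e^{-s}\operatorname{Lip}(F)$ (Bakry et al., 2014).

**(F3)** Under (M1), every 1-Lipschitz $F(Z)$ has the law of a nondecreasing 1-Lipschitz function of a standard normal variable. This is the Gaussian isoperimetric inequality applied to sublevel sets (Bakry & Ledoux, 1996).

**Lemma A.1 (Two integrations by parts).** *Under (M0), there are vector fields $v(e)$, linear in $e\in\mathbb R^D$, and a matrix $\tau=\tau(Z)$ with $\langle v(e),\nabla\langle y,f\rangle\rangle=\langle e,\tau y\rangle$, such that*

$$\mathbb E[\langle e,X\rangle F]=\mathbb E\langle v(e),\nabla F\rangle,\tag{3}$$

$$\mathbb E[\operatorname{tr}(Q\tau)F]=\mathbb E[\langle X,QX\rangle F]-\mathbb E\langle v(QX),\nabla F\rangle\tag{4}$$

*for all Lipschitz $F$ and symmetric $Q$. Every fixed matrix $B$ satisfies $\mathbb E\|B\tau\|^2\le\|B\Sigma^{1/2}\|^2$. Under (M1), $\|\tau\|_{\rm op}\le1$.*

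*Proof.* Consider the square-integrable gradients of locally Lipschitz functions. On this space, the Poincaré inequality shows that $\nabla F\mapsto\mathbb E[\langle e,X\rangle F]$ is well defined, with norm at most $\langle e,\Sigma e\rangle^{1/2}$. Let $v(e)$ be its Riesz representative in the closure. This gives (3).

Define $\tau^\top e=Df\,v(e)$. Then $\mathbb E|\tau^\top e|^2\le\mathbb E|v(e)|^2\le\langle e,\Sigma e\rangle$. Summing over the rows of $B$ proves the moment bound.

For (4), apply (3) to the $j$th basis vector and the function $(QX)_jF$, and sum over $j$. Under (M1), (F2) identifies $v(e)=\int_0^\infty\nabla P_s\langle e,f\rangle\,ds$, so $|v(e)|\le|e|$. □

**Lemma A.2 (Maxima of forms).** *Let $Y_1,\dots,Y_m$ be iid copies of $X$, with $m\le n$. For fixed $e$ and $H$, $\mathbb E\max_j|\langle e,Y_j\rangle|\le C\omega|e|$ and*

$$\Big\|\max_{j,l}\big|\langle Y_j,HY_l\rangle-\delta_{jl}\operatorname{tr}(H\Sigma)\big|\Big\|_4\le C\big\{\omega\|H\Sigma^{1/2}\|+\omega\|\Sigma^{1/2}H\|+\omega^2\|H\|_{\rm op}\big\}.$$

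*Proof.* Take $p=4t$, so that a maximum over $n^2$ terms costs a bounded factor in $L^p$. The linear bound follows from (F1), as does

$$\big\||HY_1|\big\|_p\le\|H\Sigma^{1/2}\|+C\omega\|H\|_{\rm op}.$$

For $j\ne l$, condition on $Y_l$ and use the linear bound in $L^p$. For $j=l$, apply (F1), noting that the latent gradient of $\langle Y_j,HY_j\rangle$ has norm at most $|HY_j|+|H^\top Y_j|$. □

In particular, $\Delta=\max_{i\ne j}\big||X_i-X_j|^2-2T\big|$ satisfies

$$\|\Delta\|_4\le C\omega\sqrt T\qquad\text{if }\omega^2\le T.\tag{5}$$

## B CONCENTRATION OF THE SHARED-SAMPLE AVERAGE

Fix $k$ and put $G_i=(R_{i,k+1}^2-R_{i,k}^2)/2\in[0,\Delta]$. This is the difference between the $k$th and $(k+1)$th largest scores $\langle X_i,X_j\rangle-N_j/2$ over $j\ne i$. On $\{\Delta\le T\}$, the mean value theorem gives

$$\Big|L_{i,k}-\frac{kG_i}{2T}\Big|\le\frac{kG_i}{2T}\cdot\frac\Delta T.\tag{6}$$

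Write $\mathbb E_i$ for expectation over $X_i$ with all other points fixed.

**Lemma B.1 (Conditioning on the candidates).** *If $n\ge k+3$ and $h$ is 1-Lipschitz, then*

$$\mathbb E\Big(\frac1n\sum_i\{h(G_i)-\mathbb E_ih(G_i)\}\Big)^2\le\frac{C_k\,\mathbb E\Delta^2}{n}.$$

*Proof.* Let $\zeta_i$ be the $i$th summand, so $\mathbb E\zeta_i^2\le\mathbb E\Delta^2$. A superscript $(j)$ denotes deletion of $X_j$ from the sample. The variable $\zeta_1^{(2)}$ does not depend on $X_2$, while $\mathbb E_2\zeta_2=\mathbb E_2\zeta_2^{(1)}=0$. The same holds with the indices exchanged. Therefore

$$\mathbb E\zeta_1\zeta_2=\mathbb E(\zeta_1-\zeta_1^{(2)})(\zeta_2-\zeta_2^{(1)})\le\mathbb E(\zeta_1-\zeta_1^{(2)})^2\le\mathbb E(G_1-G_1^{(2)})^2 .$$

Deleting $X_j$ changes $G_1$ for at most $k+1$ indices $j$, and by at most $\Delta$. By exchangeability, the last expectation is at most $(k+1)\mathbb E\Delta^2/(n-1)$. □

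## C GAUSSIAN COMPARISON AND THE RADIAL NULL

Let $\operatorname{Top}_p$ denote the sum of the $p$ largest entries of a vector. Let $Y=(Y_1,\dots,Y_m)$, with $m=n-1$, be iid copies of $X$ that are independent of $X$.

**Proposition C.1 (Comparison with arbitrary shifts).** *For $p\in\{1,2\}$,*

$$\mathbb E_Y\sup_{a\in\mathbb R^m}\Big|\mathbb E_X\operatorname{Top}_p\big((\langle X,Y_j\rangle+a_j)_j\big)-\mathbb E_g\operatorname{Top}_p\big((\sigma g_j+a_j)_j\big)\Big|\le C\Lambda t.$$

*Proof.* **Smoothing.** Fix $Y$, $a$ and $0<b\le1$. Put

$$\Phi(w)=\frac1b\log\sum_{|S|=p}\exp\Big(b\sum_{j\in S}(w_j+a_j)\Big).$$

Then $0\le\Phi(w)-\operatorname{Top}_p(w+a)\le2t/b$. The derivative $\pi_j=\partial_j\Phi$ is the Gibbs probability that $j\in S$. Let

$$V=\sum_j\partial_{jj}\Phi=b\sum_j\pi_j(1-\pi_j)\le2 .$$

For independent Gibbs samples $S,S'$,

$$\partial_{jl}\Phi=\tfrac b2\,\mathbb E(\mathbf 1_{j\in S}-\mathbf 1_{j\in S'})(\mathbf 1_{l\in S}-\mathbf 1_{l\in S'}).$$

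Since $|S\triangle S'|\le4$, $b\,\mathbb E|S\triangle S'|=2V$, and $\partial_lV=b\sum_j(1-2\pi_j)\partial_{jl}\Phi$, we obtain

$$\sum_{j,l}|\partial_{jl}\Phi|\le4V,\qquad\sum_l|\partial_lV|\le4bV.\tag{7}$$

**Interpolation.** Let $B$ be either $I$ or $\Sigma$. For $u\ge0$, define

$$A=e^{-uB},\qquad s^2=\operatorname{tr}\{\Sigma^2(I-A^2)\},\qquad w_j(u)=\langle X,AY_j\rangle+sg_j .$$

Put $Q=B\Sigma A^2$ and $H=BA\tau A$. Then $ss'=\operatorname{tr}(Q\Sigma)$ and $\operatorname{tr}(H\Sigma)=\operatorname{tr}(Q\tau)$. Gaussian integration by parts gives

$$s\,\mathbb E_gV=\mathbb E_g\sum_jg_j\pi_j\le2\sqrt{2t}.\tag{8}$$

For $u>0$, differentiate and apply (3) with $e=BAY_j$ and $F=\pi_j$:

$$\frac d{du}\mathbb E_{Z,g}\Phi(w(u))=\mathbb E_{Z,g}\Big[\operatorname{tr}(Q\Sigma)V-\sum_{j,l}\langle Y_j,HY_l\rangle\,\partial_{jl}\Phi\Big].$$

Write $\langle Y_j,HY_l\rangle=\delta_{jl}\operatorname{tr}(Q\tau)+e_{jl}$, and apply (4) with $F=V$. The derivative becomes

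$$\mathbb E_{Z,g}\Big[\{\operatorname{tr}(Q\Sigma)-\langle X,QX\rangle\}V+\sum_l\langle QX,\tau AY_l\rangle\,\partial_lV-\sum_{j,l}e_{jl}\,\partial_{jl}\Phi\Big].$$

Define

$$\mathcal E_u=|\operatorname{tr}(Q\Sigma)-\langle X,QX\rangle|+b\max_l|\langle QX,\tau AY_l\rangle|+\max_{j,l}|e_{jl}|.$$

This quantity depends on neither $g$ nor $a$. By (7) and (8), the derivative is at most $C\min\{1,\sqrt t/s\}\,\mathbb E_Z\mathcal E_u$ in absolute value, uniformly in $a$.

The function $\Phi$ is 2-Lipschitz for the supremum norm, and $\sigma-s\le(\operatorname{tr}\Sigma^2A^2)^{1/2}$. By Lemma A.2, replacing $w(U)$ by $\sigma g$ therefore costs at most $C\omega(\operatorname{tr}\Sigma e^{-2UB})^{1/2}$. The quantity in the proposition is thus at most

$$\frac{2t}b+C\int_0^U\min\Big\{1,\frac{\sqrt t}s\Big\}\,\mathbb E\mathcal E_u\,du+C\omega(\operatorname{tr}\Sigma e^{-2UB})^{1/2}.\tag{9}$$

Apply the Poincaré inequality to the first term of $\mathcal E_u$, and Lemma A.2 conditionally on $Z$ to the others. This gives

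$$\mathbb E\mathcal E_u\le C\,\mathbb E\big[\|Q\Sigma^{1/2}\|+b\omega|\tau^\top QX|+\omega\|H\Sigma^{1/2}\|+\omega\|\Sigma^{1/2}H\|+\omega^2\|H\|_{\rm op}\big].\tag{10}$$

**The logarithmic bound under (M1).** Take $B=\Sigma$, $b=1$ and $U=D$. For $\lambda\in[0,1]$ we have $\lambda e^{-u\lambda}\le1/(1+u)$. Hence $\|H\|_{\rm op}$ and $\|A\Sigma^{1/2}\|_{\rm op}^2$ are at most $1/(1+u)$. Put $\rho^2=\operatorname{tr}(\Sigma^3A)/(1+u)$. Lemma A.1 gives

$$\mathbb E\|H\Sigma^{1/2}\|^2\le\frac{\operatorname{tr}\Sigma^3A^2}{1+u}\le\rho^2,\qquad\mathbb E\|\Sigma^{1/2}H\|^2\le\operatorname{tr}\Sigma^4A^2\le\rho^2,$$

and $\mathbb E|\tau^\top QX|^2\le\|Q\Sigma^{1/2}\|^2=\operatorname{tr}\Sigma^5A^4\le\rho^2$. So $\mathbb E\mathcal E_u\le C\{\sqrt t\,\rho+t/(1+u)\}$.

The inequality $xe^{-x}\le1-e^{-2x}$ gives $\rho^2\le s^2/\{u(1+u)\}$. The integrand in (9) is therefore at most $Ct/\sqrt{u(1+u)}$. The last term of (9) is at most $C\sqrt t$. The total is at most $Ct\log(2D)$.

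**The spectral bound under (M1).** Take $B=I$, $b=1$ and $U\to\infty$. Now $s=\sigma\sqrt{1-e^{-2u}}$, so $\int_0^\infty e^{-2u}s^{-1}du=1/\sigma$. By (10), $\mathbb E\mathcal E_u\le Ce^{-2u}(\sqrt{tT}+t)$. Thus (9) is at most $C(t+t\sqrt T/\sigma)\le Ct\sqrt T/\sigma$.

**The bound under (M0).** Take $B=I$, $b=\min\{1,T^{-1/4}\}$ and $U\to\infty$. From $\mathbb E\|\tau\|^2\le T$ we get $\mathbb E\|\tau\|_{\rm op}\le\sqrt T$ and $\mathbb E|\tau^\top\Sigma X|\le\sigma\sqrt T$. Hence $\mathbb E\mathcal E_u\le Ce^{-2u}(t^2\sqrt T+bt\sigma\sqrt T)$. Then (9) is at most

$$C\big(t/b+t^{5/2}\sqrt T/\sigma+bt^{3/2}\sqrt T\big)\le C\Lambda t.\qquad\square$$

*Proof of Theorem 3.4.* We have $\omega^2\le C\Lambda t$, so the bound is trivial unless $\omega^2\le T$. Assume this, and take $k=1$. Since $\operatorname{gap}=2\operatorname{Top}_1-\operatorname{Top}_2$, Proposition C.1 with $a_j=-N_j/2$ gives $\mathbb E|\mathbb E_iG_i-\Gamma_i|\le C\Lambda t$.

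Combine this with (6), Lemma B.1, and $\mathbb P(\Delta>T)\le\mathbb E\Delta^2/T^2$. The expectation in the theorem is at most

$$C\Big(\frac{\mathbb E\Delta^2}{T^2}+\frac{\|\Delta\|_2}{T\sqrt n}+\frac{\Lambda t}T\Big).$$

The middle term is at most $\mathbb E\Delta^2/T^2+1/n$, and (5) proves the first assertion.

For the second, write $\operatorname{gap}(\xi)=\sum_j(\xi_j-\max_{l\ne j}\xi_l)_+$ with $\xi_j=\sigma g_j-N_j/2$. Given the other entries, term $j$ has mean $\sigma\,\mathbb E(g-z_j)_+$ for a threshold $z_j$, and is positive with probability $p_j=\mathbb P(g>z_j)$. Also $\sum_j\mathbb Ep_j=1$.

As a function of $\mathbb P(g>z)$, the quantity $\mathbb E(g-z)_+$ is convex, because its derivative is the Mills ratio, which decreases in $z$. Choose $z$ with $\mathbb P(g>z)=1/m$. Jensen's inequality gives

$$\Gamma_i\ge\sigma m\,\mathbb E(g-z)_+=(1+o(1))\,\sigma/\sqrt{2t}.$$

Hence $d_{\rm rad}\le(1+o(1))\,2T\sqrt{2t}/\sigma=(1+o(1))\sqrt{8r_2t}$. □

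## D THE EFFECTIVE-SAMPLE-SIZE LAW

### D.1 The gap identity

Use $X=X_1$ as the anchor and call the other points $Y_1,\dots,Y_m$. Put $W_j=\langle X,Y_j\rangle$ and $\xi_j=W_j-|Y_j|^2/2$. Let $J_1,J_2,\dots$ order the scores decreasingly, with ties broken by index. Write $\mathcal J=\{J_1,\dots,J_k\}$ and $G=G_1=\xi_{J_k}-\xi_{J_{k+1}}$.

**Lemma D.1 (Gap identity).** *Assume (M1). If $h\in C^2(\mathbb R)$ has $h(0)=0$ and bounded first and second derivatives, then*

$$\mathbb E\Big|\mathbb E_1\Big[h(G)\sum_{j\in\mathcal J}W_j-\sigma^2h'(G)\Big]\Big|\le C_k\big\{(\sqrt{tT}+t)\|h'\|_\infty+\sigma\sqrt t\,\|h''\|_\infty\big\}.$$

*Proof.* Fix $Y$. The function

$$F_j=h(G)\mathbf 1_{j\in\mathcal J}=h\big(\min\{G,(\xi_j-\xi_{J_{k+1}})_+\}\big)$$

is Lipschitz in $Z$. Two Lipschitz functions have equal gradients almost everywhere on the set where they agree. Applying this on each set where the ordering is constant gives, almost everywhere and even in the presence of ties,

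$$\nabla G=\nabla\xi_{J_k}-\nabla\xi_{J_{k+1}},\qquad\nabla F_j=\mathbf 1_{j\in\mathcal J}\,h'(G)\nabla G .$$

Apply (3) with $e=Y_j$ and $F=F_j$, and sum over $j$:

$$\mathbb E_1\Big[h(G)\sum_{j\in\mathcal J}W_j\Big]=\mathbb E_1\Big[h'(G)\sum_{j\in\mathcal J}\langle Y_j,\tau(Y_{J_k}-Y_{J_{k+1}})\rangle\Big].$$

The last sum contains exactly one diagonal term. It therefore differs from $\operatorname{tr}(\Sigma\tau)$ by at most $2k\max_{j,l}|\langle Y_j,\tau Y_l\rangle-\delta_{jl}\operatorname{tr}(\Sigma\tau)|$. Since $\|\tau\|_{\rm op}\le1$, Lemma A.2 bounds the mean of this maximum by $C(\sqrt{tT}+t)$.

Next, (4) with $Q=\Sigma$ and $F=h'(G)$ gives

$$\mathbb E_1[\operatorname{tr}(\Sigma\tau)h'(G)]=\mathbb E_1[\langle X,\Sigma X\rangle h'(G)]-\mathbb E_1\big[h''(G)\langle\Sigma X,\tau(Y_{J_k}-Y_{J_{k+1}})\rangle\big].$$

Finally, $\mathbb E|\langle X,\Sigma X\rangle-\sigma^2|\le2\sigma$ by the Poincaré inequality, and $\mathbb E\max_l|\langle\Sigma X,\tau Y_l\rangle|\le C\sigma\sqrt t$ by Lemma A.2. □

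### D.2 Moments and the location of the neighbors

For the rest of this appendix, assume the hypotheses of Theorem 3.1. Constants may depend on $k$ and $c_0$. We have $\sigma^2\asymp T$, $t\to\infty$, and $t=o(T)$. Define

$$\nu=\sigma\sqrt{2t},\qquad\beta=\nu/\sigma^2,\qquad x_i=k\beta G_i,\qquad w=\frac1{k\nu}\sum_{j\in\mathcal J}W_j .$$

For a fixed $\psi$ as in Lemma D.1, apply that lemma to $h(G)=\psi(k\beta G)$ and divide by $k\nu$. This yields

$$\mathbb E\big|\mathbb E_1[w\,\psi(x_1)-\psi'(x_1)]\big|=O\big(\sqrt{t/T}\big)\to0.\tag{11}$$

**Lemma D.2 (Moment bounds).** *The norms $\|w\|_4$ and $\|x_1\|_2$ are bounded.*

*Proof.* The first claim is Lemma A.2 with $H=I$.

Given $X_1$, distance to $X_1$ is a 1-Lipschitz function of the latent variable. By (F3), $R_{1,k+1}-R_{1,k}$ is stochastically dominated by the $k$th extreme spacing of $m$ standard normals. By symmetry we may use the upper extremes. Given that the $(k+1)$th largest normal equals $z>0$, the spacing exceeds $x$ with probability at most $e^{-zx}$. For large $n$, the event $z<\sqrt t$ has probability at most $\exp(-cn^{1/3})$ and is negligible by Cauchy–Schwarz.

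Thus $\|R_{1,k+1}-R_{1,k}\|_4\le C/\sqrt t$. Since $G\le(R_{1,k+1}-R_{1,k})\sqrt{2T+\Delta}$, (5) gives $\|G\|_2\le C\sqrt{T/t}\le C/\beta$. □

Define

$$\Psi(r)=\max_{\ell\le n}\Big\{r\sqrt{\frac{\log\ell}t}-\frac{N_{(\ell)}}{2\nu}\Big\},\qquad M(r)=\max_j\Big\{rW_j-\frac{|Y_j|^2}2\Big\}.$$

Let $\Psi_1$ be the analogue of $\Psi$ formed from the $m$ candidate norms.

**Lemma D.3 (First-order value of the maximum).** *For fixed $r>0$, $M(r)/\nu=\Psi_1(r)+o_{\mathbb P}(1)$ and $\Psi_1(r)=\Psi(r)+o_{\mathbb P}(1)$.*

*Proof.* As a function of the anchor, $M(r)$ is Lipschitz with constant $r\max_j|Y_j|=O_{\mathbb P}(\sqrt T)$. The Poincaré inequality gives $M(r)-\mathbb E_1M(r)=o_{\mathbb P}(\nu)$. Under (S), $\Lambda$ is bounded, so Proposition C.1 gives

$$\mathbb E_1M(r)=\mathbb E_g\max_j\{r\sigma g_j-|Y_j|^2/2\}+O_{\mathbb P}(t),\qquad t=o(\nu).$$

Label the candidates by increasing norm. Since $\mathbb E\max_{j\le\ell}g_j\ge\sqrt{2\log\ell}-C$, the Gaussian expectation is at least $\nu\Psi_1(r)-Cr\sigma$. For the upper bound,

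$$\mathbb P\Big\{\sup_\ell\big(g_\ell-\sqrt{2\log\ell}\big)>x\Big\}\le e^{-x^2/2}\sum_\ell\frac{e^{-x\sqrt{2\log\ell}}}{\ell}\le e^{-x^2/2}(1+x^{-2}).$$

So the expectation is at most $\nu\Psi_1(r)+Cr\sigma$. As $\sigma=o(\nu)$, the first claim follows.

The $\ell$th smallest squared candidate norm lies in $[N_{(\ell)},N_{(\ell+1)}]$, and $\sqrt{\log(\ell+1)}-\sqrt{\log\ell}\le1$. Hence $\Psi(r)-r/\sqrt t\le\Psi_1(r)\le\Psi(r)$ unless the anchor has the strictly smallest norm. That event has probability at most $1/n$. □

### D.3 Completion of the proof of Theorem 3.1

Put $\eta=\varepsilon/(2\sqrt2)$ and $\theta^\pm=\sqrt{\log n_\varepsilon^\pm/t}$. The $\ell$th term of $\Psi(1)$ is $-\mathcal F(\ell)/(2\nu)$. Every term has slope in $[0,1]$ as a function of $r$, and terms within $\eta$ of the maximum have slope in $[\theta^-,\theta^+]$. Therefore

$$\Psi(1+\eta)-\Psi(1)\le\eta\theta^+,\qquad\Psi(1)-\Psi(1-\eta)\ge\eta\theta^-.$$

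Define $\alpha^\pm=\pm\{\Psi_1(1\pm\eta)-\Psi_1(1)\}/\eta\in[0,1]$. These depend only on the candidates.

For $j\in\mathcal J$, Lemma D.2 at the orders below $k$ gives $\xi_j=M(1)-o_{\mathbb P}(\nu)$. Also $M(1\pm\eta)\ge\xi_j\pm\eta W_j$. Lemma D.3 now yields

$$\theta^-\le\alpha^-\le w\le\alpha^+\le\theta^+,\quad\text{each inequality up to }o_{\mathbb P}(1).\tag{12}$$

Since $\|w\|_4$ is bounded, the errors in (12) tend to zero in $L^2$.

By (11) with $\psi(x)=x$, $\mathbb E_1[wx_1]\to1$ in $L^1$. Multiply the inner inequalities of (12) by $x_1\ge0$ and apply $\mathbb E_1$, which leaves $\alpha^\pm$ fixed. Then use the outer inequalities. Cauchy–Schwarz and Lemma D.2 control the errors, giving

$$\mathbb E(\theta^-\,\mathbb E_1x_1-1)_+\to0,\qquad\mathbb E(1-\theta^+\,\mathbb E_1x_1)_+\to0 .$$

The quantities $\theta^\pm$ are symmetric in the sample, so the same limits hold with $n^{-1}\sum_i\mathbb E_ix_i$ in place of $\mathbb E_1x_1$. By Lemma B.1 and (5), this average differs from $\bar x=n^{-1}\sum_ix_i$ by $O_{\mathbb P}(t/\sqrt n)$. Hence

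$$\theta^-\bar x\le1+o_{\mathbb P}(1),\qquad\theta^+\bar x\ge1-o_{\mathbb P}(1).$$

Finally, $\Delta/T\to0$ in probability, so (6) gives

$$\widehat d_k=(1+o_{\mathbb P}(1))\,\frac{2T\beta}{\bar x}=(1+o_{\mathbb P}(1))\,\frac{\sqrt{8r_2t}}{\bar x}.$$

This proves the bracket. The last assertion follows because $\mathbb E\bar x$ is bounded. □

## E CONSEQUENCES AND SHARPNESS

*Proof of Corollary 3.2.* Fix $\theta\in[0,1)$ and let $\ell=\lceil n^{\theta^2}\rceil$. For $\kappa>0$ and $x>0$, the number of $N_i\le T-x\nu$ is binomial with mean $n^{1-x^2/\kappa+o(1)}$. Comparing this count with $\ell$ gives

$$(T-N_{(\ell)})/\nu\to\sqrt{\kappa(1-\theta^2)}\quad\text{in probability}.$$

For $\kappa=0$, the upper bound follows from (2) and the lower bound from $\operatorname{Var}N_1\le4T=o(\nu^2)$.

Thus $(T-\mathcal F(\ell))/(2\nu)$ converges to $\varphi(\theta)=\theta+\frac12\sqrt{\kappa(1-\theta^2)}$. Monotonicity of $N_{(\ell)}$ and a finite grid show that it is at most $\varphi(\sqrt{\log\ell/t})+o_{\mathbb P}(1)$, uniformly over all $\ell\le n$. The continuous function $\varphi$ has the unique maximizer $\theta_*=(1+\kappa/4)^{-1/2}$ on $[0,1]$. For small $\varepsilon$, both $\theta^\pm$ are therefore arbitrarily close to $\theta_*$ with probability tending to one. Theorem 3.1 gives the first two claims.

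By (12), $w\to\theta_*$ in $L^2$. Apply (11) with $\psi(x)=1-e^{-\lambda x}$ on $[0,\infty)$ to obtain $\mathbb E_1e^{-\lambda x_1}\to\theta_*/(\theta_*+\lambda)$ in $L^1$. Lemma B.1 gives the same limit in probability for $n^{-1}\sum_ie^{-\lambda x_i}$, for each $\lambda>0$. By (6), $\widehat d_kL_{i,k}=\theta_*x_i(1+o_{\mathbb P}(1))$ uniformly in $i$, which proves the exponential law. □

*Proof of Corollary 3.3.* Put $\widetilde X=\sqrt T\,X/\max\{|X|,\sqrt T/2\}$, a 2-Lipschitz function of $Z$. By (F3), $\mathbb P(|X|<\sqrt T/2)\le e^{-cT}$. With probability tending to one, the points $\widetilde X_i$ are therefore the normalized points multiplied by $\sqrt T$.

The difference $\delta=\widetilde X-X$ satisfies $|\delta|\le\big||X|-\sqrt T\big|$, so $\mathbb E|\delta|^2\le2\operatorname{Var}|X|\le2$. Since $\|\Sigma\|_{\rm op}\le1$, the cross-covariance of $X$ and $\delta$ has Hilbert–Schmidt norm at most $\sqrt2$. Hence $\widetilde\sigma=\sigma+O(1)$ and $\widetilde T=T+O(\sqrt T)$, and the mean $\mu=\mathbb E\widetilde X$ has $|\mu|\le\sqrt2$. In particular, $\widetilde X$ satisfies (S) and $\widetilde r_2/r_2\to1$.

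We have $\widetilde T\le T-|\mu|^2$. On $\{|X|\ge\sqrt T/2\}$, it follows that

$$|\widetilde X-\mu|^2-\widetilde T\ge-2\langle\mu,\widetilde X-\mu\rangle .$$

The right side is $O(1)$-Lipschitz in $Z$. The probability in (2) is thus at most $e^{-cT}+2e^{-cx^2\sigma^2t}$, so $\widetilde X$ has radial variance $0$. Apply Corollary 3.2. □

*Proof of Corollary 3.5.* Multiply the two bounds in Theorem 3.4, using $n\ge q$ and $\sqrt{r_2}=qK^2/\sigma$. Provided $\Lambda t/q\to0$, this gives

$$d_{\rm rad}/\widehat d_{\rm 2NN}-1=O_{\mathbb P}\big(\Lambda t^{3/2}K^2/\sigma\big).$$

Both $\Lambda t/q$ and $\Lambda t^{3/2}K^2/\sigma$ tend to zero in cases (i) and (ii). In case (iii), the Poincaré constant of $X$ is at most $C\log D$ (Klartag, 2023). Then $Z=X/K$ satisfies (M0) with $K^2=C\log D$, and $T=\sigma^2=D$. The displayed error is $D^{-1/4}$ times a power of $\log D$. □

*Proof of Proposition 3.6.* Take $Z=\sqrt{2p}\,U$, which is uniform on a sphere with Ricci curvature $1$. We have $|X-X'|^2=2(1-|\langle U,U'\rangle|^2)$, so we may take $K^2=1/p$.

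The centered squared norm is constant and equals $T=p/(p+1)$. By unitary invariance, $\Sigma$ is a multiple of the identity on the traceless Hermitian matrices, so $r_2=p(p+2)$. This gives the stated $q$, and $\sigma^2/K^4=T^2p^2/r_2\le1$.

Since $|\langle U,U'\rangle|^2\sim\mathrm{Beta}(1,p)$, every ball of radius $r\le\sqrt2$ centered on the manifold has mass $(r^2/2)^p$. Hence $L_{i,1}$ is exponential with rate $2p$. The variable $1/\widehat d_{\rm 2NN}$ has mean at least $1/(2p)$, and second moment at most twice its squared mean. By the Paley–Zygmund inequality, it is at least $1/(4p)$ with probability at least $1/8$.

With equal norms, the normal spacing bound in Lemma D.2 gives $\Gamma_i\le C\sigma/\sqrt t$. So $1/d_{\rm rad}\le C/(p\sqrt t)\le1/(8p)$ for large $n$. The left side in Theorem 3.4 is then at least $1/(64p)\ge1/(128q)$. □
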